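# Exact limits of reference generic terminal ingredients in nonlinear tracking MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many reference samples a terminal cost for tracking model predictive control (MPC) needs in the worst case. We consider $C^2$ discrete-time systems, a quadratic stage cost with state weight $Q$, and reachable references in a compact subset of the interior of the constraints. Let $\gamma$ be the smallest constant such that the LQR cost matrix of the linearization is at most $\gamma Q$ along every reference. A locally valid quadratic terminal cost depending on $L\ge1$ consecutive samples (the terminal feedback may use one more) exists whenever $\gamma<L+2$, and we give it in closed form. For general terminal costs, we obtain an explicit threshold $\gamma_L\sim L/c_*$, where $c_*\approx0.3003$. Neither threshold can be increased, for any $L$. Above the second one, there are systems for which no controller with a preview of $L$ steps achieves a local quadratic bound on the tracking cost.

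## I. Introduction

A tracking MPC scheme is usually made stable by a terminal cost, which bounds the cost beyond the prediction horizon. Köhler, Müller and Allgöwer [1] proposed to compute a single *reference generic* terminal cost $\|x-x_r\|^2_{P_f(r)}$. It depends only on the reference sample at the end of the horizon and is valid for all reachable continuations.

The conditions in [1] are sufficient. This leaves open when such a cost exists, and how much could be gained from more reference samples, from non-quadratic costs, or from controllers other than MPC. We answer these questions, in the worst case, in terms of the cost controllability constant $\gamma$ of the linearizations.

### Related work

Terminal costs for one known trajectory are designed in [2], and [3] surveys the developments after [1].

Without terminal ingredients, stabilizing horizons follow from cost controllability. With a constant bound $\gamma$, the estimate in [4, Thm. 5.4] requires $N\sim\gamma\ln\gamma$. This drops to $N\sim(2\ln2)\gamma\approx1.39\gamma$ if half of each optimal input sequence is applied. Approximate terminal costs are treated in [5]. These results cover more general, non-local problems than ours, but they concern particular schemes. We are not aware of a smaller bound in terms of $\gamma$ alone, or of a matching lower bound for all controllers.

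Stable switched linear systems need not have a quadratic Lyapunov function [6], and standard richer families fail at every fixed complexity [7]. Hence, some counterexample to a converse of [1] is to be expected. Quadratic functions that depend on a window of past or future modes are studied in [8], [9]. In the autonomous case, [10] bounds their conservatism in terms of the dimension. The construction in [11, Thm. 2], also for autonomous systems, scales a finite-horizon cost once all matrix products of a given length are contractions. These works do not determine the necessary window in terms of $\gamma$.

### Contribution

For the setting of Section II and every $L\ge1$, we prove the following.

- If $\gamma<L+2$, a weighted harmonic mean of finite-horizon Riccati matrices yields a quadratic terminal cost that uses $L$ samples. It requires no linear matrix inequalities (LMIs), and its conservatism is bounded explicitly.
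- The constant $L+2$ is optimal, even for incrementally stable bilinear systems.
- For general terminal costs, or equivalently for arbitrary controllers with preview $L$ and a quadratic cost bound, the optimal constant is a number $\gamma_L$ determined by one quartic polynomial.
- A preview with $L+1>c_*\gamma$ always suffices, and $c_*\approx0.3003$ cannot be reduced.

The positive results are local around the references. Optimality refers to the worst case over systems of all dimensions. We do not decide the boundary cases $\gamma=L+2$ and $\gamma=\gamma_L$.

### Outline

Section II introduces the setting. Section III treats quadratic terminal costs, and Section IV general ones. Section V evaluates the bounds and Section VI concludes. The appendix relates terminal costs to controllers with preview.

## II. Reference tracking with finite preview

### A. Notation

We write $\|x\|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$. Inequalities between symmetric matrices refer to the semidefinite order.

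### B. Setup

Consider the system $x(t+1)=f(x(t),u(t))$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and constraints $(x,u)\in\mathcal Z$. The following assumption holds throughout.

**Assumption 1.** The map $f$ is twice continuously differentiable, and the sets $\mathcal Z$ and $\mathcal Z_r\subseteq\operatorname{int}(\mathcal Z)$ are compact. The set $\mathcal T$ of references is nonempty and consists of all sequences $\mathbf r=(r_t)_{t\ge0}$ with $r_t=(x_{r,t},u_{r,t})\in\mathcal Z_r$ and $x_{r,t+1}=f(r_t)$.

We denote the shifted reference by $\mathbf r^+=(r_{t+1})_{t\ge0}$. The stage cost is $\ell(x,u,r)=\|x-x_r\|_Q^2+\|u-u_r\|_R^2$ with $Q,R>0$. Unless stated otherwise, we choose coordinates in which $Q=I$ and $R=I$.

Let $A_t,B_t$ be the Jacobians of $f$ at $r_t$. The linearization and its cost are
$$e_{t+1}=A_te_t+B_tv_t,\qquad J_k(e_0,v,\mathbf r)=\sum_{t=0}^{k-1}\big(\|e_t\|^2+\|v_t\|^2\big).$$
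We have $\min_vJ_k=\|e_0\|^2_{P_k(\mathbf r)}$, where
$$P_1=I,\qquad P_{k+1}(\mathbf r)=I+A_0^\top\big(P_k(\mathbf r^+)^{-1}+B_0B_0^\top\big)^{-1}A_0 .$$
Thus, $P_k$ is a continuous function of $r_0,\dots,r_{k-2}$. Define
$$\gamma=\inf\{g\mid P_k(\mathbf r)\le gQ\ \text{ for all }k\ge1,\ \mathbf r\in\mathcal T\}.$$
If $\gamma<\infty$, then $P_k(\mathbf r)$ increases to $P_\infty(\mathbf r)$, the LQR cost matrix for the *specific* trajectory $\mathbf r$.

### C. Terminal cost and preview

**Definition 1.** A *terminal cost of length $L\ge1$* is a function $V_f(e,\mathbf r)$, continuous in $e$, that depends on $\mathbf r$ only through $r_0,\dots,r_{L-1}$ and has the following properties for some $c_l,c_u,\alpha>0$. First, $c_l\|e\|^2\le V_f(e,\mathbf r)\le c_u\|e\|^2$. Second, for all $\mathbf r\in\mathcal T$ and all $x$ with $V_f(x-x_{r,0},\mathbf r)\le\alpha$, there is an input $u$ with $(x,u)\in\mathcal Z$ and
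$$V_f(f(x,u)-x_{r,1},\mathbf r^+)\le V_f(x-x_{r,0},\mathbf r)-\ell(x,u,r_0).\tag{1}$$
It is *quadratic* if $V_f(\cdot,\mathbf r)$ is a quadratic form.

The ingredients of [1, Ass. 2] give a quadratic terminal cost of length one. Definition 1 additionally lets $u$ depend on $r_L$. This is harmless for MPC: in the proof of [1, Thm. 1], $u$ only enters the candidate solution at the next time step, when this sample is available.

**Definition 2.** A *stabilizing controller with preview $L$* consists of maps $u(t)=\kappa_t(x(0),r_0,\dots,r_{t+L})$ with the following property for some $C,\delta>0$. For all $\mathbf r\in\mathcal T$ and $\|x(0)-x_{r,0}\|\le\delta$, the closed loop satisfies the constraints and
$$\sum_{t\ge0}\ell(x(t),u(t),r_t)\le C\|x(0)-x_{r,0}\|^2 .$$

This covers nonlinear, time-varying and dynamic feedback. In particular, it covers MPC schemes that read $L$ future samples and whose value function is locally quadratically bounded and decreases by a fixed fraction of $\ell$. By scaling, the existence of the objects in Definitions 1 and 2 does not depend on $Q,R$.

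### D. Preliminary results

The following lemma is the linearization argument of [1, Lemma 1], stated for general norms.

**Lemma 1.** *Let $W(\cdot,\mathbf r)$ be squared norms that depend only on $r_0,\dots,r_{L-1}$ and satisfy $W(e,\mathbf r)\le C\|e\|^2$. Suppose that for all $e,\mathbf r$ there is $v$ with*
$$\|e\|^2+\|v\|^2+W(A_0e+B_0v,\mathbf r^+)\le W(e,\mathbf r).\tag{2}$$
*Then $(1+\epsilon)W$ is a terminal cost of length $L$ for every $\epsilon>0$.*

*Proof.* Set $(x,u)=r_0+(e,v)$. By (2), $\|e\|^2+\|v\|^2\le W(e,\mathbf r)\le C\|e\|^2$. For small $e$, Assumption 1 therefore gives $(x,u)\in\mathcal Z$ and $f(x,u)-x_{r,1}=A_0e+B_0v+O(\|e\|^2)$, uniformly in $\mathbf r$. The triangle inequality for $\sqrt W$ yields
$$W(f(x,u)-x_{r,1},\mathbf r^+)\le W(e,\mathbf r)-\ell(x,u,r_0)+O(\|e\|^3).$$
After multiplication by $1+\epsilon$, the surplus $\epsilon\ell\ge\epsilon\|e\|^2$ absorbs the remainder if $\alpha$ is small. ∎

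An *$L$-policy* is a family of inputs $v_t(\mathbf r)$, $\mathbf r\in\mathcal T$, such that $v_t$ depends only on $r_0,\dots,r_{t+L}$.

**Proposition 1.** *For $L\ge1$, the following statements are equivalent.*

*(i) There is a terminal cost of length $L$.*

*(ii) There is a stabilizing controller with preview $L$.*

*(iii) There is a constant $C$ such that, for each $e_0$, some $L$-policy satisfies $J_\infty(e_0,v(\mathbf r),\mathbf r)\le C\|e_0\|^2$ for all $\mathbf r\in\mathcal T$.*

*In this case, the terminal cost can be chosen as a squared norm.*

The proof is in the appendix. Since (iii) implies $\gamma\le C$, finiteness of $\gamma$ is necessary for any design.

## III. Quadratic terminal costs

Theorem 1 constructs a quadratic terminal cost under a bound on $\gamma$. Theorem 2 shows that this bound cannot be relaxed.

### A. Sufficient condition and explicit design

**Theorem 1.** *Let $L\ge1$ and $\gamma<L+2$. With $\Sigma=\sum_{k=1}^{L+1}k^2$, define*
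$$P_f(\mathbf r)=\frac{L+2}{L+2-\gamma}\left(\frac1\Sigma\sum_{k=1}^{L+1}k^2P_k(\mathbf r)^{-1}\right)^{-1}.\tag{3}$$
*Then $(1+\epsilon)\|e\|^2_{P_f(\mathbf r)}$ is a terminal cost of length $L$ for every $\epsilon>0$. Moreover,*
$$P_\infty(\mathbf r)\le P_f(\mathbf r)\le\frac{L+2}{L+2-\gamma}P_\infty(\mathbf r)\qquad\text{for all }\mathbf r\in\mathcal T.\tag{4}$$

*Proof.* We split the error into parts and control each part with a different horizon. Such splittings are familiar from composite quadratic functions [12]. Let $M=L+1$ and $\eta=\gamma/(M+1)\in(0,1)$, and define
$$D_k=P_{k+1}-\eta I>0,\qquad X=\sum_{k=1}^Mk^2P_k^{-1},\qquad Y=\sum_{k=1}^Mk^2D_k^{-1}.$$
A superscript $+$ on a matrix denotes evaluation at $\mathbf r^+$.

**Part I:** We show $X\le Y$. For $p\ge1$ and $k\ge1$, the Cauchy–Schwarz inequality gives
$$\frac{k^2}{p}\le\frac{(k-1)^2}{p-\eta}+\frac1\eta .$$
Applying this to the eigenvalues of $P_k$ and summing over $k$, we get
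$$X\le\sum_{k=1}^{M-1}k^2D_k^{-1}+\frac M\eta I.$$
Since $D_M\le(\gamma-\eta)I=M\eta I$, the last term is at most $M^2D_M^{-1}$.

**Part II:** Given $e$, let $z_k=k^2D_k^{-1}Y^{-1}e$. Then
$$\sum_{k=1}^Mz_k=e,\qquad\sum_{k=1}^Mk^{-2}\|z_k\|^2_{D_k}=\|e\|^2_{Y^{-1}}\le\|e\|^2_{X^{-1}}.$$
Let $w_k$ be the first optimal input for $J_{k+1}$ from $z_k$, and let $z_k^+=A_0z_k+B_0w_k$. Dynamic programming gives $\|z_k\|^2+\|w_k\|^2+\|z_k^+\|^2_{P_k^+}=\|z_k\|^2_{P_{k+1}}$, and hence
$$(1-\eta)\big(\|z_k\|^2+\|w_k\|^2\big)+\|z_k^+\|^2_{P_k^+}\le\|z_k\|^2_{D_k}.\tag{5}$$
For any vectors $\zeta_k$ and matrices $X_k>0$, Cauchy–Schwarz yields
$$\Big\|\sum_k\zeta_k\Big\|^2_{(\sum_kX_k)^{-1}}\le\sum_k\|\zeta_k\|^2_{X_k^{-1}}.$$
Divide (5) by $k^2$, sum over $k$, and use this inequality with $X_k=k^2I$ and with $X_k=k^2(P_k^+)^{-1}$. For $v=\sum_kw_k$, we obtain
$$\frac{1-\eta}{\Sigma}\big(\|e\|^2+\|v\|^2\big)+\|A_0e+B_0v\|^2_{(X^+)^{-1}}\le\|e\|^2_{X^{-1}}.$$
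As $P_f=\Sigma X^{-1}/(1-\eta)$, this is (2) for $W=\|e\|^2_{P_f}$.

Iterating (2) gives $P_f\ge P_k$ for all $k$, which is the lower bound in (4). The upper bound follows from $P_k\le P_\infty$. Lemma 1 completes the proof. ∎

The matrix $P_f$ is continuous in $r_0,\dots,r_{L-1}$, and the terminal feedback is linear in $e$. Inequality (4) bounds the ratio between the generic and the trajectory specific cost, which [1] assesses in a numerical example. For instance, the ratio is at most two if $L+2\ge2\gamma$.

**Remark 1.** For $L=1$, the parameterization of the terminal cost is that of [1]. The condition reads $\gamma<3$, and (3) becomes $P_f(r)=\frac{15}{3-\gamma}\big(I+4P_2(r)^{-1}\big)^{-1}$.

### B. Optimality of the condition

Let $d\ge2$ be a power of two. The columns of the identity and of a normalized Hadamard matrix give orthonormal bases $(a_i)$ and $(b_i)$ of $\mathbb R^d$ with $|a_i^\top b_j|=d^{-1/2}$. On $(\mathbb R^d)^{\otimes(L+1)}$, define the linear maps
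$$H_i(\xi_0\otimes\cdots\otimes\xi_L)=(a_i^\top\xi_0)\,\xi_1\otimes\cdots\otimes\xi_L\otimes b_i,\qquad i=1,\dots,d.$$
Consider the bilinear system
$$f(x,u)=\sum_{i=1}^du_iH_ix,\qquad\mathcal Z_r=\{\|x\|\le1,\ \|u\|_1\le1\},\qquad\mathcal Z=2\mathcal Z_r.\tag{6}$$

**Theorem 2.** *For inputs with $\|u\|_1\le1$, system (6) is globally incrementally exponentially stable. It satisfies $\gamma\le L+2+\frac1{d-1}$ and has no quadratic terminal cost of length $L$.*

*Proof.* **Part I:** Each $H_i$ has norm one. The range of a product of $L+1$ such maps is spanned by one vector $b_{i_0}\otimes\cdots\otimes b_{i_L}$. Every further factor maps a vector of this form to $\pm d^{-1/2}$ times another one. Thus, a product of $k$ factors has squared norm at most $\min\{1,d^{L+1-k}\}$. By the triangle inequality, this bound also holds for factors $\sum_iu_iH_i$ with $\|u\|_1\le1$, which proves incremental stability. Choosing $v=0$ and summing over $k\ge0$ gives the bound on $\gamma$.

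**Part II:** Suppose that a quadratic terminal cost of length $L$ exists. Consider the references with $x_r=0$ for which $u_{r,t}$ is the $i_t$-th coordinate vector, and denote the cost matrix by $P(i_0,\dots,i_{L-1})$.

For $x=s\xi$ with $s\to0$, inequality (1) forces $u-u_{r,0}=O(s)$, so that $f(x,u)=sH_{i_0}\xi+O(s^2)$. Divide (1) by $s^2$ and take the limit with $\xi=a_{i_0}\otimes\cdots\otimes a_{i_L}$. This yields
$$\|a_{i_1}\otimes\cdots\otimes a_{i_L}\otimes b_{i_0}\|^2_{P(i_1,\dots,i_L)}\le\|a_{i_0}\otimes\cdots\otimes a_{i_L}\|^2_{P(i_0,\dots,i_{L-1})}-1.$$
For a word $\omega$ of length $L$, let $a_\omega$ be the corresponding tensor product. Summing over all $i_0,\dots,i_L$ gives
$$\sum_\omega\sum_{j=1}^d\|a_\omega\otimes b_j\|^2_{P(\omega)}\le\sum_\omega\sum_{j=1}^d\|a_\omega\otimes a_j\|^2_{P(\omega)}-d^{L+1}.$$
Both inner sums equal the trace of the form $P(\omega)$ on the subspace $a_\omega\otimes\mathbb R^d$. This is a contradiction. ∎

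Letting $d\to\infty$ shows that $L+2$ is the exact threshold. The proof assumes no regularity of $P_f$ in the reference, so no choice of parameterization or grid avoids the obstruction.

## IV. General terminal costs and arbitrary controllers

We now drop the quadratic structure. Lemma 2 solves an extremal problem for a delayed integrator. Its costate gives a sufficient condition for all systems (Theorem 3), and its weights give the matching counterexample (Theorem 4).

### A. The threshold

For $L\ge0$, $g>1$ and $\phi\ge0$, set
$$\rho=\sqrt{1-1/g},\qquad G=g\rho^{2L+2},\qquad p_s=\phi+\sum_{i=0}^{s-1}\rho^i\quad(0\le s\le L+1),$$
$$F_L(g,\phi)=g\phi^2-\sum_{s=0}^Lp_s^2-\frac{(p_{L+1}^2+G)^2}{4G}.$$
This is a quartic in $\phi$ with negative leading coefficient, so $\max_{\phi\ge0}F_L$ is continuous in $g$. The last fraction is at least $p_{L+1}^2>\phi^2$. Hence $F_L<(g-L-2)\phi^2$, and the maximum is negative for $g\le L+2$. It is positive for large $g$, since $F_L(g,\sqrt g)=g^2-O(g)$. We can therefore define
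$$\gamma_L=\min\Big\{g>1\ \Big|\ \max_{\phi\ge0}F_L(g,\phi)=0\Big\}>L+2.\tag{7}$$

Index the coordinates of $\mathbb R^{L+2}$ by $a=-1,0,\dots,L$, and consider the delayed integrator
$$\xi^+=\bar A\xi+\bar Bw=(\xi_{-1}+\xi_0,\ \xi_1,\ \dots,\ \xi_L,\ w).\tag{8}$$
Note that $(\bar A^\top c)_{-1}=c_{-1}$ and $(\bar A^\top c)_a=c_{a-1}$ for $a\ge0$.

**Lemma 2.** *Let $L\ge0$.*

*(a) There is an exponentially decaying sequence $\psi(j)\in\mathbb R^{L+2}$, $j\ge0$, with $\psi_L(j)=0$ for $j\ge1$, such that $\Delta(j)=\psi(j)-\bar A^\top\psi(j+1)$ satisfies*
$$\sum_{j\ge0}\Delta_a(j)^2=\frac{\psi_a(0)^2}{\gamma_L}>0,\qquad a=-1,\dots,L.\tag{9}$$

*(b) There are a diagonal matrix $\bar Q>0$ and a stabilizing linear feedback for (8) such that $\sum_{j\ge0}\|\xi(j)\|^2_{\bar Q}\le\gamma_L\|\xi(0)\|^2_{\bar Q}$ for all $\xi(0)$.*

*Proof.* **Part I:** Let $g=\gamma_L$ and let $\phi$ maximize $F_L(g,\cdot)$. Since $F_L(g,0)<0$, we have $\phi>0$ and $F_L=\partial_\phi F_L=0$.

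Set $S=(p_{L+1}^2+G)/(2G)>1/2$ and extend $p$ by $p_{s+1}=(1-1/S)p_s$ for $s>L$. This sequence decays exponentially. Define $y_s=p_{s+1}-p_s$ and $h_s=\sum_{j\ge s}p_j$. Using $2S-1=p_{L+1}^2/G$, the geometric series give
$$\sum_{s>L}p_s^2=S^2G,\qquad\sum_{s>L}y_s^2=G,\qquad h_s=Sp_s\quad(s>L).$$
The relations $F_L=0$, $\partial_\phi F_L=0$ and $y_a=\rho^a$ now yield, respectively,
$$\sum_{s\ge0}p_s^2=gp_0^2,\qquad h_0=gp_0,\qquad\sum_{s\ge a}y_s^2=gy_a^2\quad(0\le a\le L).\tag{10}$$
Summation by parts gives $\sum_{s\ge0}y_sh_{s+1}=\sum_{s\ge0}p_s^2-p_0h_0=0$. Moreover,
$$h_{s+1}=-S(S-1)y_s\qquad(s>L).\tag{11}$$
Together, these imply $\sum_{i=0}^L\rho^ih_{i+1}=S(S-1)G$. Define
$$\Omega_{-1}=0,\qquad\Omega_a=\frac1{g\rho^{2a+2}}\sum_{i=0}^a\rho^ih_{i+1},\qquad q_a=\Omega_a-\Omega_{a-1}\quad(0\le a\le L).$$
Then $\Omega_L=S(S-1)$, and $q_a>0$ because $h_1,\dots,h_{L+1}>0$. The definition gives $\rho^a\big((g-1)\Omega_a-g\Omega_{a-1}\big)=h_{a+1}$, that is,
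$$\Omega_ay_a+h_{a+1}=gq_ay_a.\tag{12}$$

**Part II:** Set $\psi_{-1}(j)=h_j$ and $\psi_a(j)=\Omega_ay_{j+a}+h_{j+a+1}$ for $a\ge0$. By (11), $\psi_L(j)=0$ for $j\ge1$. Substitution gives $\Delta_{-1}(j)=p_j$ and $\Delta_a(j)=q_ay_{j+a}$. By (10) and (12), $\psi_{-1}(0)=gp_0$ and $\psi_a(0)=gq_ay_a$. Thus, (9) follows from (10), which proves (a).

**Part III:** Take $\bar Q=\operatorname{diag}(1,q_0,\dots,q_L)$ and $w=-\frac1S\sum_{a=-1}^L\xi_a$. In closed loop, the sum of the coordinates is multiplied by $1-1/S$ in each step, so the feedback is stabilizing.

For an initial state $\xi$, let $\pi_s=\xi_{-1}+\sum_{a=0}^{s-1}\xi_a$. The $s$-th increment of the integrator collects the total weight $\Omega_{\min\{s,L\}}$ in the delay line. The closed-loop cost is therefore
$$\|\xi\|^2_{\bar P}=\sum_{s=0}^L\big(\pi_s^2+\Omega_s\xi_s^2\big)+S\pi_{L+1}^2,$$
where we used $(1+\Omega_L/S^2)/\big(1-(1-1/S)^2\big)=S$.

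The matrix $\bar P$ has nonnegative entries. Differentiating the cost at the positive vector $\xi^*=(p_0,y_0,\dots,y_L)$ gives $\bar P\xi^*=\psi(0)=g\bar Q\xi^*$. Hence, the nonnegative symmetric matrix $\bar Q^{-1/2}\bar P\bar Q^{-1/2}$ has a positive eigenvector with eigenvalue $g$. By the Perron–Frobenius theorem, its spectral radius is $g$. Thus $\bar P\le g\bar Q$, which proves (b). ∎

### B. Sufficient condition

**Theorem 3.** *Let $L\ge1$ and $\gamma<\gamma_L$. Then there are a terminal cost of length $L$, which is a squared norm, and a stabilizing controller with preview $L$.*

*Proof.* We verify statement (iii) of Proposition 1, first on average over random references and then in the worst case.

**Part I:** For every reference and every finitely supported sequence $z_j\in\mathbb R^n$,
$$\|z_0\|^2\le\gamma\sum_{j\ge0}\Big(\|z_j-A_j^\top z_{j+1}\|^2+\|B_j^\top z_{j+1}\|^2\Big).\tag{13}$$
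Indeed, suppose that $z_j=0$ for $j\ge k$, and let $(e_j,v_j)$ minimize $J_k$ from $e_0=z_0$. Telescoping $z_j^\top e_j$ gives
$$\|z_0\|^2=\sum_{j<k}\Big((z_j-A_j^\top z_{j+1})^\top e_j-(B_j^\top z_{j+1})^\top v_j\Big).$$
Cauchy–Schwarz and $J_k\le\gamma\|z_0\|^2$ imply (13).

**Part II:** Fix $e_0\ne0$, a horizon $T$, and a finitely supported probability distribution on $\mathcal T$. Let $\mathbb E_t$ be the conditional expectation given $r_0,\dots,r_t$, with $\mathbb E_{-1}=\mathbb E$.

Minimizing $\mathbb EJ_T$ over $L$-policies is a finite-dimensional quadratic problem. Denote its value by $J^*$ and its solution by $(e_t,v_t)$, $t<T$. Set $e_t,v_t,\lambda_t$ to zero for $t\ge T$, and define $\lambda_t=e_t+A_t^\top\lambda_{t+1}$ for $t<T$. The optimality condition and telescoping of $\mathbb E\lambda_t^\top e_t$ give
$$v_t=-B_t^\top\mathbb E_{t+L}\lambda_{t+1},\qquad J^*=e_0^\top\mathbb E\lambda_0.\tag{14}$$

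For each $t$, the operators
$$\Pi^t_{-1}=\mathbb E_{t-1},\qquad\Pi^t_a=\mathbb E_{t+a}-\mathbb E_{t+a-1}\quad(0\le a\le L)$$
are mutually orthogonal projections with respect to the mean-square norm. Thus, $\Pi^t[c]=\sum_ac_a\Pi_a^t$ has operator norm at most $\|c\|$. We have $\Pi^{t+1}_{-1}=\Pi^t_{-1}+\Pi^t_0$ and $\Pi^{t+1}_a=\Pi^t_{a+1}$ for $0\le a<L$. These are the dynamics of (8), and so
$$\Pi^{t+1}[c]=\Pi^t[\bar A^\top c]\qquad\text{if }c_L=0.\tag{15}$$
The operator in (15) is a linear combination of $\mathbb E_t,\dots,\mathbb E_{t+L}$. It therefore commutes with multiplication by $A_t^\top$ and $B_t^\top$, and it is unchanged by composition with $\mathbb E_{t+L}$.

For fixed $t$, let $z_j=\Pi^{t+j}[\psi(j)]\lambda_{t+j}$, with $\psi$ from Lemma 2. Write $s=t+j$. Since $\psi_L(j+1)=0$, equations (14) and (15) give
$$\begin{aligned}z_j-A_s^\top z_{j+1}&=\Pi^s[\Delta(j)]\lambda_s+\Pi^{s+1}[\psi(j+1)]e_s,\\ B_s^\top z_{j+1}&=-\Pi^{s+1}[\psi(j+1)]v_s .\end{aligned}\tag{16}$$
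Define the finite quantities
$$\nu_a=\sum_{t\ge0}\mathbb E\|\Pi^t_a\lambda_t\|^2,\qquad U=\sum_{a=-1}^L\psi_a(0)^2\nu_a,\qquad c_\psi=\sum_{j\ge1}\|\psi(j)\|^2 .$$
Apply (13) to the reference shifted by $t$, take expectations, and sum over $t\ge0$. By orthogonality, the left-hand side becomes $U$. The terms with $\lambda_s$ in (16) have total mean square at most
$$\sum_a\sum_j\Delta_a(j)^2\nu_a=U/\gamma_L,$$
by (9). The terms with $e_s$ and $v_s$ have total mean square at most $c_\psi J^*$. Minkowski's inequality yields
$$\sqrt U\le\sqrt{\gamma/\gamma_L}\,\sqrt U+\sqrt{\gamma c_\psi J^*}.$$
On the other hand, (14) gives $(J^*)^2\le\|e_0\|^2\nu_{-1}\le\|e_0\|^2U/\psi_{-1}(0)^2$. Combining the two estimates, we get
$$J^*\le C\|e_0\|^2,\qquad C=\frac{\gamma c_\psi}{\psi_{-1}(0)^2\big(1-\sqrt{\gamma/\gamma_L}\big)^2}.\tag{17}$$
The constant $C$ depends neither on $T$ nor on the distribution.

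**Part III:** We conclude with a standard minimax argument. For a finite set $\mathcal F\subseteq\mathcal T$, let $\mathcal K$ consist of all $\beta\in\mathbb R^{\mathcal F}$ for which some $L$-policy satisfies $J_T(e_0,v(\mathbf r),\mathbf r)\le\beta_{\mathbf r}$ on $\mathcal F$. This set is convex and upward closed.

Suppose that $\mathcal K$ does not contain the constant vector with entries $2C\|e_0\|^2$. A separating hyperplane then has a nonnegative normal. Normalizing it gives a distribution with $J^*\ge2C\|e_0\|^2$, contrary to (17).

By Tychonoff's theorem, the $L$-policies with $\|v_t(\mathbf r)\|^2\le2C\|e_0\|^2$ for all $t,\mathbf r$ form a compact set in the product topology. Each condition $J_T(e_0,v(\mathbf r),\mathbf r)\le2C\|e_0\|^2$ defines a closed subset. Any finitely many of these subsets intersect: take the policy just obtained and set its unused values to zero. Hence one policy satisfies all the conditions, which is (iii). ∎

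### C. Optimality of the condition

Consider a planar integrator whose velocity command is delayed and then rotated by a heading input. Identifying $\mathbb R^2$ with $\mathbb C$, the state is $x\in\mathbb C^{L+2}$, the input is $u=(w,\vartheta)\in\mathbb C\times\mathbb R$, and
$$f(x,u)=(x_{-1}+\mathrm e^{\mathrm i\vartheta}x_0,\ x_1,\ \dots,\ x_L,\ w).\tag{18}$$
Let $\mathcal Z_r$ and $\mathcal Z$ be the centered balls of radii $4$ and $5$. Choose $Q=\bar Q$ from Lemma 2 and $R=\delta I$.

**Theorem 4.** *Let $L\ge1$. System (18) satisfies $\gamma\le\gamma_L+O(\delta)$ as $\delta\to0$. It has no stabilizing controller with preview $L$ and no terminal cost of length $L$.*

*Proof.* **Part I:** Fix a reference and keep the deviation in $\vartheta$ at zero. At time $t$, multiply the error coordinate $a\ge0$ by $\mathrm e^{\mathrm i\vartheta_{r,t+a}}$, and the deviation in $w$ by $\mathrm e^{\mathrm i\vartheta_{r,t+L+1}}$. This preserves the cost and turns the linearization into two real copies of (8). Under the feedback of Lemma 2(b), the state cost is at most $\gamma_L\|e_0\|^2_{\bar Q}$ and the input cost is $O(\delta)\|e_0\|^2_{\bar Q}$.

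**Part II:** Take $x_r=0$, $w_r=0$, and independent headings $\vartheta_{r,t}$ that are uniform on $\{0,\pi\}$. Let $\sigma_t=\cos\vartheta_{r,t}$. Along these references, deviations in $\vartheta$ do not enter the linearization. Its first two coordinates, denoted by $p$ and $y$, satisfy
$$p(t+1)=p(t)+\sigma_ty(t).$$
Start from $e_0=(1,0,\dots,0)$ and apply any $L$-policy. Then $y(t)$ is either zero or the input chosen at time $t-L-1$. It depends only on $\sigma_0,\dots,\sigma_{t-1}$, so $\mathbb E[\sigma_ty(t)]=0$. Thus $\mathbb Ep(t)=1$ for all $t$, and $\mathbb EJ_T\ge T$. Statement (iii) of Proposition 1 fails. ∎

In summary, $\gamma_L$ is the exact threshold for all designs. The proofs only use that $\gamma_L$ is a zero of $\max_\phi F_L(\cdot,\phi)$. Consequently, this zero is unique for $L\ge1$.

### D. Growth of the threshold

With $b(s)=2(1-\mathrm e^{-s/2})$, define
$$\Phi(c,\varphi)=\varphi^2-\int_0^c(\varphi+b(s))^2\,ds-\frac{\mathrm e^c}4(\varphi+b(c))^4,\qquad\mu(c)=\max_{\varphi\ge0}\Phi(c,\varphi).$$
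The function $\mu$ is continuous and strictly decreasing, with $\mu(0)=1$ and $\mu(1)<0$. Let $c_*$ be its zero.

**Proposition 2.** *We have $\lim_{L\to\infty}(L+1)/\gamma_L=c_*$, and*
$$\frac{L+1}{c_*}\le\gamma_L\le4(L+1)\qquad\text{for all }L\ge1.$$

*Proof.* **Part I:** Substitute $g=(L+1)/c$ and $\phi=g\varphi$, so that $p_s/g=\varphi+(1+\rho)(1-\rho^s)$. As $L\to\infty$, we have $G/g\to\mathrm e^{-c}$, and the sum in $g^{-3}F_L$ converges to the integral in $\Phi$. Hence the coefficients of the quartic $g^{-3}F_L(g,g\varphi)$ converge to those of $\Phi(c,\varphi)$, locally uniformly in $c>0$. The leading coefficients are at most $-1/4$, so the maxima converge to $\mu(c)$ in the same sense.

For $0<c<c_*$, it follows that $\gamma_L\le(L+1)/c$ for large $L$. Together with (7), this places every limit point of $(L+1)/\gamma_L$ in $[c_*,1]$. Each limit point is a zero of $\mu$, and so equals $c_*$.

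**Part II:** We show that
$$\gamma_L\le k\gamma_K\qquad\text{if }L+1=k(K+1),\tag{19}$$
for integers $k\ge1$, $K\ge0$. Let $f$ be the real version of (18), with $K$ in place of $L$ and $\cos\vartheta$ in place of $\mathrm e^{\mathrm i\vartheta}$. Add a clock state $\tau$ of weight one and two inputs $\chi,\tau'$:
$$x^+=x+\chi\,(f(x,u)-x),\qquad\tau^+=\tau'.$$
Let $\mathcal Z$ be a large ball. Let $\mathcal Z_r$ be the finite set given by $x_r=0$, $w_r=0$, $\vartheta_r\in\{0,\pi\}$, $\tau_r\in\{0,\dots,k-1\}$ and $\tau_r'=(\tau_r+1)\bmod k$, with $\chi_r=1$ if $\tau_r=0$ and $\chi_r=0$ otherwise.

In the linearization, the clock error vanishes after one step if $\tau'=\tau'_r$. The error in $x$ follows the linearization of $f$ at every $k$-th step and is held in between. Each state is thus charged at most $k$ times, which gives $\gamma\le k\gamma_K+O(\delta)$.

A command $w$ is multiplied by the sign that occurs $k(K+1)=L+1$ steps later. As in Theorem 4, there is no stabilizing controller with preview $L$. Theorem 3 implies $\gamma\ge\gamma_L$, and $\delta\to0$ proves (19).

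Dividing (19) by $L+1$ and letting $k\to\infty$ gives $1/c_*\le\gamma_K/(K+1)$, the lower bound. For the upper bound, note that $F_0\ge0$ is equivalent to $(g-1)(2\phi-1)\ge(\phi+1)^2$. The smallest such $g$ is $\gamma_0=4$, attained at $\phi=2$. Now use (19) with $K=0$. ∎

Thus, every $L\ge1$ with $L+1>c_*\gamma$ is sufficient, and no smaller constant has this property.

**Remark 2.** For $K=0$, the system in Part II has three states, satisfies $\gamma\le4(L+1)+O(\delta)$, and requires a preview larger than $L$. Hence, linear growth in $\gamma$ is already necessary in dimension three.

## V. Numerical examples

*The constant $c_*$.* With $b=b(c)$, integration gives
$$\Phi(c,\varphi)=(1-c)\varphi^2-4(c-b)(\varphi+1)+b^2-\tfrac14\mathrm e^c(\varphi+b)^4.$$
Maximizing this quartic yields $\mu(0.300)\approx3.6\cdot10^{-4}$ at $\varphi\approx0.477$, and $\mu(0.301)\approx-8.1\cdot10^{-4}$ at $\varphi\approx0.472$. Hence $c_*\approx0.3003$.

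*One reference sample.* For $L=1$, the two thresholds are $3$ and $\gamma_1\approx7.25$. With $d=2$, system (6) has four states, two inputs and $\gamma\le4$. It is incrementally stable, but it cannot satisfy [1, Ass. 2]. Formula (3) gives it a quadratic terminal cost of length three.

*Systems with $\gamma\le100$.* A quadratic terminal cost of length $99$ always exists, while length $97$ can fail. Numerically, $F_{28}(100,50)\approx1.1\cdot10^4$ and $\max_\phi F_{29}(100,\phi)\approx-1.4\cdot10^3$, so the worst-case preview is $29$. For comparison, the estimate of [4] with the constant bound $100$ requires the horizon $460$ for standard MPC, and $138$ if half of each input sequence is applied.

## VI. Conclusion

We have determined the exact worst-case thresholds on $\gamma$ for the existence of local reference generic terminal costs. For large $\gamma$, quadratic terminal costs need about $\gamma$ reference samples and are then available in closed form. Convex terminal costs need about $0.3003\gamma$ samples, and no controller with a quadratic cost bound can manage with less preview on all systems.

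The convex terminal cost is obtained as the value of a min-max problem. Finding a tractable representation of it remains open.

## Appendix: Proof of Proposition 1

The last implication below is a standard value function argument. A related reduction to static feedback, for switched linear systems, is given in [13].

**(i) ⇒ (ii):** The set of inputs allowed in Definition 1 depends only on $x$ and $r_0,\dots,r_L$. Apply such an input at every step. By (1), the bound $V_f\le\alpha$ is preserved, and summing (1) gives the cost bound with $C=c_u$.

**(ii) ⇒ (iii):** Start the closed loop at $x(0)=x_{r,0}+se_0$ with small $s>0$. Then $v^s_t(\mathbf r)=(u(t)-u_{r,t})/s$ is an $L$-policy whose values are bounded by $\sqrt C\|e_0\|$. By Tychonoff's theorem, these policies have a cluster point $v$ as $s\to0$, which is again an $L$-policy.

Fix $\mathbf r$ and $T$. Along some sequence $s\to0$, we have $v_t^s(\mathbf r)\to v_t(\mathbf r)$ for all $t<T$. By differentiability, $(x(t)-x_{r,t})/s$ then converges to the state of the linearization. Thus $J_T(e_0,v(\mathbf r),\mathbf r)\le C\|e_0\|^2$ for every $T$.

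**(iii) ⇒ (i):** With the infimum taken over all $L$-policies, define
$$W(e,\mathbf r)=\inf_v\ \sup\big\{J_\infty(e,v(\mathbf r'),\mathbf r')\ \big|\ \mathbf r'\in\mathcal T,\ r'_j=r_j\text{ for }j<L\big\}.$$
We have $\|e\|^2\le W\le C\|e\|^2$. Since $\sqrt{J_\infty}$ is subadditive and absolutely homogeneous in $(e,v)$, the function $\sqrt{W(\cdot,\mathbf r)}$ is a norm.

Let $v$ be $\epsilon$-optimal for $W(e,\mathbf r)$ and put $\bar v=v_0(\mathbf r)$. Suppose that $\mathbf s\in\mathcal T$ shares its first $L$ samples with $\mathbf r^+$. Since $L\ge1$, the concatenation $(r_0,\mathbf s)$ belongs to $\mathcal T$, and $v_0(r_0,\mathbf s)=\bar v$. Setting $\tilde v_t(\mathbf s)=v_{t+1}(r_0,\mathbf s)$ for these $\mathbf s$, and zero otherwise, defines an $L$-policy. Therefore,
$$\|e\|^2+\|\bar v\|^2+W(A_0e+B_0\bar v,\mathbf r^+)\le W(e,\mathbf r)+\epsilon.$$
The left-hand side is continuous and coercive in $\bar v$, so its minimizer satisfies (2). Lemma 1 gives a terminal cost that is a squared norm. ∎
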